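# Online Multivariate Changepoint Detection: How Much Likelihood Is Lost by Projecting the Convex Hull?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio statistic for one change in a $p$-dimensional stream of length $n$ can be computed exactly from the vertices of a convex hull, but their number grows like $\log^p n$. For large $p$, the MdFOCuS algorithm splits the coordinates into blocks of size $q$ and evaluates the statistic only at the hull vertices of the blocks. We ask how far the result is from the exact statistic. For a change in mean in Gaussian noise, we prove that the difference has an exponential tail with absolute constants. The bound is uniform in the dimension, the sample size, and the location, size and sparsity of the change, whether or not the pre-change mean is known. It already holds for $q=1$, which needs $\mathcal O(p\log n)$ candidates. For a change spread over $\kappa$ blocks the expected difference is $\mathcal O((\log \kappa)^{-(q-1)/2})$, and this rate is sharp. Pairs of coordinates are thus the smallest blocks for which the loss vanishes, uniformly over evenly spread changes, as the dimension grows.

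## 1 Introduction

Many monitoring problems involve hundreds of data streams that may change at a common, unknown time. A standard detector is the generalized likelihood ratio (GLR) statistic (Siegmund and Venkatraman, 1995), which maximises the evidence for a change over all past locations. Repeating this maximisation after every observation is too expensive for long streams, so online methods work with a short list of candidate locations.

There are two main ways to build the list. The first uses a grid, either of locations (Lai, 1995; Moen, 2025) or of sizes of change (Chen et al., 2022). Such methods scale well with the dimension, and their detection delays are controlled to first order or up to multiplicative factors. The second is pruning, which discards only those locations that can never be optimal. The FOCuS algorithm (Romano et al., 2023) does this for one stream. Pishchagina et al. (2025) extended it to $p$ streams by showing that the optimal location lies on the convex hull of the cumulative sum path. Their algorithm, MdFOCuS, is exact, but it keeps of order $\log^p n$ candidates and is practical only for $p\le 5$.

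For larger $p$, Pishchagina et al. (2025) compute hulls for small blocks of coordinates and pool the vertices. With blocks of size two this worked well in their simulations up to $p=100$, and it is available in the software of Romano et al. (2026). To our knowledge, no bound on its error has been given. It is not obvious that a good bound exists. The pooled list can be a vanishing fraction of the full hull, and a dense change can be clear in the whole data while being undetectable in every block.

In this paper we determine the size of this error for a Gaussian change in mean. Let $\Delta$ be the exact GLR statistic minus its approximation from blocks of size $q$. We prove that
$$\mathbb P(\Delta>y)\le Ce^{-cy}$$
with absolute constants, for every $q\ge1$. For comparison, the statistic itself is typically at least of order $p$, and no fixed grid that omits a location has a uniformly bounded loss. We also show that $\mathbb E\Delta=\mathcal O((\log p)^{-(q-1)/2})$ when the change is absent or evenly spread, and we give evenly spread changes that attain this rate.

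The explanation is a balance between two quantities. A stream places vertices near a given time at a rate at least proportional to its own contribution to the statistic. The pooled rate is therefore at least proportional to the statistic, which in turn is proportional to its own local variance. The list refines itself where a finer grid is needed.

The difficulty is that this must be shown at the maximiser, which depends on all the streams. We handle it with the FKG inequality (Fortuin et al., 1971), applied to absolute values of Gaussian variables as in Karlin and Rinott (1981). We also draw on the Bessel description of a diffusion near its maximum (Williams, 1974). Asmussen et al. (1995) and Calvin and Glynn (1997) used that description to study the maximum of a Brownian motion sampled at times independent of the path. Here the sampling times are functions of the path.

The paper is organised as follows. Section 2 defines the statistic and its approximation. Section 3 describes the candidates and the likelihood near the maximiser. Section 4 gives the bounds on the loss and their consequences for detection, and Section 5 discusses their scope. The proofs are in the Supplementary Material.

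## 2 Likelihood Ratio Statistics and Their Approximation by Projection

### 2.1 Problem set-up

At time $n\ge2$ we have observed
$$x_t=\mu+\delta\,\mathbf 1_{t>\tau^*}+\varepsilon_t,\qquad t=1,\dots,n,$$
where the $\varepsilon_t$ are i.i.d. $\mathcal N_p(0,I_p)$ and $1\le\tau^*<n$. The case of no change is $\delta=0$. If $\mu$ is known we take it to be $0$. Write $S_\tau=\sum_{t\le\tau}x_t$ and, for $1\le \tau<n$, define:

| Pre-change mean | $v_\tau$ | $O_\tau$ | $u_\tau$ |
|---|---|---|---|
| known | $n-\tau$ | $(S_n-S_\tau)/\sqrt{v_\tau}$ | $\log(n-\tau)$ |
| unknown | $\tau(n-\tau)/n$ | $(\tau S_n/n-S_\tau)/\sqrt{v_\tau}$ | $\log\{(n-\tau)/\tau\}$ |

All our results hold in both settings. The GLR statistic is $M=\max_\tau\|O_\tau\|^2$. Its maximiser $\hat\tau$ is almost surely unique, and the estimated change is $\hat\delta=O_{\hat\tau}/\sqrt{v_{\hat\tau}}$.

Superscripts select coordinates. We use $C,c$ for positive absolute constants and $C_q,c_q$ for positive constants depending only on $q$. Their values may change between lines.

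### 2.2 The projection approximation

Let $q$ divide $p$, and partition the coordinates into blocks of size $q$. (Pishchagina et al. write $\tilde p$ for $q$.) For a block $B$, let $\mathcal T^B$ be the set of $\tau$ for which $(\tau,S^B_\tau)$ is a vertex of the convex hull of $\{(t,S_t^B):1\le t<n\}$. The pooled candidates and the loss are
$$\mathcal C=\bigcup_B\mathcal T^B,\qquad \Delta=M-\max_{\tau\in\mathcal C}\|O_\tau\|^2 .$$
An implementation that prunes only intermittently keeps a superset of $\mathcal C$, so our upper bounds apply to it as well.

When $\delta=0$,
$$\mathbb E|\mathcal T^B|\le C_q\log^q n \tag{1}$$
(Kabluchko et al., 2017; Pishchagina et al., 2025, Corollary 1). A change at most doubles this bound, because a vertex of the whole path is a vertex of the segment containing it. For $q=1$ the method amounts to running FOCuS on each stream and evaluating the multivariate statistic at the $\mathcal O(p\log n)$ surviving times.

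### 2.3 A change of time scale

We identify $\tau$ with $u_\tau$ and write $U=\{u_\tau:1\le\tau<n\}$, $u^*=u_{\tau^*}$ and $\hat u=u_{\hat\tau}$. Put $\theta=\sqrt{v_{\tau^*}}\,\delta$ and $\Theta=\|\theta\|^2$. Direct calculation gives
$$\mathbb E\,O_\tau=\theta e^{-|u_\tau-u^*|/2},\qquad \operatorname{Cov}(O_\tau,O_{\tau'})=e^{-|u_\tau-u_{\tau'}|/2}I_p .$$
We extend $(O_\tau)$ to a continuous Gaussian process $O(u)$, $u\in\mathbb R$, with this mean and covariance, and denote its law by $\mathbb P_\theta$. Under $\mathbb P_0$ it is a stationary Ornstein–Uhlenbeck process, a classical representation (Csörgő and Horváth, 1997). Since the mean is a multiple of the covariance with $O(u^*)$,
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=\exp\{\langle\theta,O(u^*)\rangle-\Theta/2\}. \tag{2}$$

Let $X(u)=\|O(u)\|^2$, so that $M=\max_U X$. Under $\mathbb P_0$, in either direction of time, $X$ is the diffusion
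$$dX=(p-X)\,ds+2\sqrt X\,d\beta,\qquad\text{with generator}\quad \mathcal Lf(x)=(p-x)f'(x)+2xf''(x), \tag{3}$$
where $\beta$ is a standard Brownian motion. Finally, $\mathcal T^B$ is a function of $O^B$, because the points $(\tau,\sqrt{v_\tau}O^B_\tau)$ are an invertible affine image of the points $(\tau,S^B_\tau)$.

## 3 Geometry of the Candidates Near the Maximum

### 3.1 A sufficient condition for a vertex

Let $\Sigma$ be the simplex of non-negative vectors in $\mathbb R^q$ whose entries sum to one.

**Lemma 1.** *Let $u_0\in U$ and $h>0$. Suppose that, for some $\xi\in\Sigma$,*
$$\sum_{j\in B}\xi_j|O^j(u)|<\cosh\Big(\frac{u-u_0}2\Big)\sum_{j\in B}\xi_j|O^j(u_0)|\quad\text{for all }u\in U\text{ with }|u-u_0|\ge h. \tag{4}$$
*Then $\mathcal T^B$ contains a point at distance less than $h$ from $u_0$.*

The advantage of (4) is its monotonicity. With the values at $u_0$ fixed, reducing any $|O^j(u)|$ preserves both (4) and the event $\hat u=u_0$. The FKG inequality will then show that conditioning on $\hat u=u_0$ can only make (4) more likely. Without that conditioning, (4) reduces to a problem about Brownian motion. Put $L(\eta)=\max\{1,\log(1/\eta)\}$.

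**Lemma 2.** *There is $a_q>0$ with the following property. Let $W^+,W^-$ be independent standard Brownian motions in $\mathbb R^q$, and let $z\ge1/2$, $h>0$ and $\eta=z^2h$. With probability at least $1-\exp\{-a_q\,\eta L(\eta)^{q-1}\}$, there is $\xi\in\Sigma$ such that*
$$\sum_j\xi_j|z+W^\pm_j(r)|<z(1+r/4)\quad\text{for both signs and all }r\ge h .$$

The logarithmic factor counts directions. Two values of $\xi$ give nearly separate chances of success once they are $1/L(\eta)$ apart.

### 3.2 The nearest candidate and its likelihood

Define
$$D=\min_{\tau\in\mathcal C}|u_\tau-\hat u|,\qquad \hat w=\max_B\|O^B(\hat u)\|^2/M .$$
Thus $\hat w$ is the largest share of the statistic carried by one block. The first proposition says that some candidate lies within a distance of order $1/M$ of the maximiser. It lies closer still if $q\ge2$ and all the shares are small.

**Proposition 1.** *For all $x>0$ and $0<w\le1$,*
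$$\mathbb P(M\ge p/2,\ \hat w\le w,\ D\ge x/M)\le C_q\exp\{-c_q\,xL(xw)^{q-1}\}.$$

The second says that the statistic falls little over such a distance.

**Proposition 2.** *For all $x>0$ and $y\ge8x$,*
$$\mathbb P\big(M\ge p/2,\ X(u)<M-y\text{ for some }u\in U\text{ with }|u-\hat u|\le x/M\big)\le4e^{-y^2/(128x)}.$$

## 4 On the Loss of the Projection Approximation

### 4.1 A uniform bound

**Theorem 1.** *There are absolute constants $C,c>0$ such that, for all $n,p,q,\tau^*,\delta$ and all $y>0$,*
$$\mathbb P(\Delta>y)\le Ce^{-cy}\qquad\text{and}\qquad \mathbb P(\hat\tau\notin\mathcal C,\ \|\hat\delta\|^2\ge y)\le Ce^{-cy}.$$
*The same holds if the blocks are replaced by any family of sets covering $\{1,\dots,p\}$.*

The second bound says that the approximation rarely misses the exact maximiser when the estimated change has large Euclidean norm. No individual coordinate of the change needs to be large.

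**Remark 1.** The dependence of $\mathcal C$ on the data is essential. Suppose a fixed grid omits $\tau^*$, and its nearest point is at distance $d>0$ from $u^*$. As $\|\delta\|\to\infty$ we have $X(u)/\Theta\to e^{-|u-u^*|}$, so the loss of the grid is asymptotic to $(1-e^{-d})\Theta$. The only fixed grid that satisfies Theorem 1 is the set of all $n-1$ locations.

**Remark 2.** The exponential form of the tail cannot be improved. When $\mu=\delta=0$, the loss is homogeneous of degree two in the data. It is therefore a chi-squared variable times an independent function of the direction of the data. Unless it vanishes almost surely, its tail is bounded below by an exponential. Theorem 3 and (2) give values of $n$ and $p$ for which it does not vanish.

### 4.2 The effect of the block size

We measure the number of blocks over which the change is spread by
$$\kappa=\|\delta\|^2/\max_B\|\delta^B\|^2\in[1,p/q],$$
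and set $\kappa=p/q$ if $\delta=0$.

**Theorem 2.** *For all $n,p,q,\tau^*$ and $\delta$,*
$$\mathbb E\Delta\le C_q\{\log(e\kappa)\}^{-(q-1)/2}.$$

**Theorem 3.** *For every $q\ge1$ and $\epsilon>0$ there is $a>0$ with the following property. For every sufficiently large multiple $p$ of $q$, and $n=p^3$, there are $\tau^*$ and $\delta$ with $\kappa=p/q$ such that*
$$\mathbb P\big(\Delta>a(\log p)^{-(q-1)/2}\big)\ge1-\epsilon .$$

For fixed $q$ and $p\to\infty$, the two theorems give
$$\sup_{n,\ \tau^*,\ \delta:\ \kappa=p/q}\mathbb E\Delta\ \asymp\ (\log p)^{-(q-1)/2}.$$
With single coordinates this worst-case loss stays of order one. With pairs it tends to zero, uniformly in $n$. This supports the choice $q=2$ made by Pishchagina et al. (2025).

### 4.3 Statistical guarantees

Theorem 1 also gives guarantees for sparse statistics. For $1\le s\le p$, let $\tilde T^s$ be the first time at which, for some $\tau\in\mathcal C$, the sum of the $s$ largest $(O^j_\tau)^2$ reaches a threshold $H$. This rule never stops before its exact counterpart, so it inherits any false alarm guarantee of the exact rule. Let $\delta^{[s]}$ consist of the $s$ entries of $\delta$ that are largest in absolute value.

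**Corollary 1.** *Let $0<\alpha<1$. Suppose that at time $n>\tau^*$ the signal $\Theta_s=v_{\tau^*}\|\delta^{[s]}\|^2$ satisfies*
$$\Theta_s\ge H-s+2\sqrt{(s+2\Theta_s)\log(2/\alpha)}+C\log(2/\alpha).$$
*Then $\mathbb P(\tilde T^s\le n)\ge1-\alpha$.*

Without its last term, this is the condition that the usual chi-squared bound gives for an oracle who knows both $\tau^*$ and the relevant coordinates. Projection adds a term that does not depend on $n$, $p$ or $s$, and the coefficient of $H-s$ remains one.

## 5 Discussion

We have shown that univariate hulls retain enough candidates to compute the multivariate Gaussian GLR statistic up to an additive error of order one. The $\log^p n$ vertices of the full hull are needed only to remove this last error. Larger blocks reduce it at the rate identified in Theorems 2 and 3.

The results concern a fixed time $n$. A union bound shows that the largest loss up to time $N$ is $\mathcal O(\log N)$ with high probability, but we have not proved a constant bound at the alarm time itself. For $1<s<p$, Corollary 1 controls detection but not the difference from the exact sparse statistic. We have not optimised the constants or estimated them by simulation.

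The proofs use a single change and independent Gaussian coordinates. A known covariance can be handled by whitening the data before projecting. Extending Theorem 1 to other exponential families would require a substitute for the monotonicity in absolute values used here.

---

# Supplementary Material

## A Some Correlation and Concentration Bounds

### A.1 Association

A law on $\mathbb R^N$ is *associated* if any two bounded, coordinatewise non-decreasing functions have non-negative covariance. We use the FKG inequality in the following form (Karlin and Rinott, 1980): a density $f$ satisfying $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$ for all $x,x'$ is associated.

**Lemma 3.** *Let $X$ be the diffusion (3), in any dimension, started from a positive value, and let $0<s_1<\dots<s_N$. Weight the law of $(X_{s_1},\dots,X_{s_N})$ by a product $\prod_i g_i(X_{s_i})$ of non-negative functions with positive finite expectation, and normalise. The resulting law is associated, and so is any product of such laws.*

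*Proof.* Each transition density is a scaled non-central chi-squared density. It has the form $f_1(x)f_2(x')\sum_{k\ge0}c_k(xx')^k$ with $c_k>0$. The logarithm of the series is a convex function of $\log x+\log x'$, so the transition density satisfies the FKG condition. Functions of one coordinate satisfy it with equality, and it is preserved by products. ∎

Under $\mathbb P_0$, rotation invariance makes the direction of $O(u^*)$ uniform and independent of $X$. By (2), the law of $X$ under $\mathbb P_\theta$ is therefore its null law weighted by $g(X(u^*))$, where
$$g(x)=e^{-\Theta/2}\int\cosh(\sqrt x\langle\theta,\mathbf e\rangle)\,d\mathbf e \tag{5}$$
and $d\mathbf e$ is the uniform probability on the unit sphere. The function $g$ is non-decreasing. The same statement in dimension one applies to each $(O^j)^2$. A change thus contributes a weight at a single time, which Lemma 3 allows.

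### A.2 Localisation

Birgé (2001, Lemma 8.1) shows that a chi-squared variable with $k$ degrees of freedom and non-centrality $\Theta$ satisfies
$$\mathbb P\big(\chi^2_k(\Theta)\le k+\Theta-2\sqrt{(k+2\Theta)t}\big)\le e^{-t},\qquad t>0. \tag{6}$$
Applying this to $X(u^*)$ with $t=(p+2\Theta)/16$ gives
$$\mathbb P(M<p/2)\le e^{-p/16}. \tag{7}$$

**Lemma 4.** *Let $\Theta>0$, $b=p+\Theta/4$ and $\gamma=\Theta^2/(128b)$. For $0<s\le T$,*
$$\mathbb P_\theta\Big(\sup_{s\le|u-u^*|\le T}X(u)\ge X(u^*)-1\Big)\le3e^{-\gamma s}+(1+24b/\Theta+\Theta T)e^{-\gamma}.$$

*Proof.* By (6), $X(u^*)\ge p+\Theta/2$ except with probability at most $e^{-\gamma}$. Condition on such a value $x^*$. By (5), on each side of $u^*$ the process is the diffusion (3) started from $x^*$.

Put $\lambda=\Theta/(16b)\le1/4$ and $f(x)=e^{\lambda x}$. Then $\mathcal Lf=\lambda\{p-(1-2\lambda)x\}f$, which is at most $-\gamma f$ for $x\ge b$. Hence, for all $x\geq 0$,
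$$\mathcal Lf\le-\gamma f+K,\qquad K=(\lambda p+\gamma)e^{\lambda b}\le\Theta e^{\lambda b}/16 .$$
It follows that $\mathbb Ef(X_s)\le e^{-\gamma s}f(x^*)+K/\gamma$, and that $f(X_t)+K(T-t)$ is a non-negative supermartingale on $[0,T]$. Since $\lambda(x^*-b)\ge2\gamma$, the maximal inequality gives
$$\mathbb P\Big(\sup_{[s,T]}X\ge x^*-1\Big)\le e^{1/4}\big\{e^{-\gamma s}+(8b/\Theta+\Theta T/16)e^{-2\gamma}\big\}.$$
Adding the two sides proves the lemma. ∎

## B Proofs

### B.1 Proof of Lemma 1

In both settings, $\sqrt{v_\tau}\,e^{u_\tau/2}$ and $\sqrt{v_\tau}\,e^{-u_\tau/2}$ are affine in $\tau$. For fixed data, $\sqrt{v_\tau}\,O^j_\tau$ is an affine function of $(\tau,S^j_\tau)$. Therefore
$$\sqrt{v_\tau}\Big\{\sum_{j\in B}\xi_j|O^j_\tau|-\cosh\Big(\frac{u_\tau-u_0}2\Big)\sum_{j\in B}\xi_j|O^j(u_0)|\Big\}$$
is the value at $(\tau,S_\tau^B)$ of a convex function on $\mathbb R^{q+1}$. The maximum of this function over the hull is attained at a vertex. The displayed value is zero at $u_0$ and, by (4), negative whenever $|u_\tau-u_0|\ge h$. So that vertex satisfies $|u_\tau-u_0|<h$. ∎

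### B.2 Proof of Lemma 2

By Brownian scaling, we may replace the required inequality by
$$\sum_j\xi_j|z^2+W_j(t)|<z^2+t/4\quad\text{for all } t\ge\eta .$$
Since $z^2\ge1/4$, the triangle inequality shows that this holds on the event
$$A_\xi=\Big\{\sum_j\xi_j|\tfrac14+W_j(t)|<\tfrac{1+t}4\ \text{ for all }t\ge\eta\Big\}.$$
Let $A_\xi^\pm$ be these events for two independent Brownian motions, and let $P(\eta)$ be the probability of $\bigcup_\xi(A_\xi^+\cap A_\xi^-)$.

Taking $\xi=(1,0,\dots,0)$ and using time inversion,
$$1-P(\eta)\le2\,\mathbb P\Big(\sup_{t\le1/\eta}|W_1(t)|\ge\tfrac14\Big)\le4e^{-\eta/32}.$$
This suffices for $\eta\ge128$. As $P$ is non-decreasing, it remains to show that $P(\eta)\ge c_q\eta L(\eta)^{q-1}$ for $\eta\le1/e$. We use the second moment method.

*One direction.* Let $\beta=\langle\xi,W\rangle/\|\xi\|$. Consider three independent events:

1. $-1/8<\beta(t)<0$ for all $t\in[\eta,1]$;
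2. the component of $W$ orthogonal to $\xi$ has norm at most $1/8$ on $[0,1]$;
3. $|W_j(t)-W_j(1)|\le t/4$ for all $t\ge1$ and all $j$.

On the first two, for $t\in[\eta,1]$ all the numbers $\frac14+W_j(t)$ are positive and their $\xi$-average is below $\frac14$. Together with the third, this gives $A_\xi$.

The last two events have positive probabilities depending only on $q$. For the first, $e^{32\pi^2t}\sin(-8\pi\beta(t))$ is a martingale that vanishes at both ends of the interval. The first event therefore has probability at least
$$e^{-32\pi^2}\,\mathbb E\big[\sin(-8\pi\beta(\eta));\,-\tfrac18<\beta(\eta)<0\big]\ge c\sqrt\eta .$$
Thus $\mathbb P(A_\xi)\ge c_q\sqrt\eta$, which finishes the case $q=1$.

*Two directions.* Let $q\ge2$. We use the classical exponent for Brownian motion in a wedge (Spitzer, 1958; see Cranston et al., 1989, for related estimates on convex hulls). Let $\varphi\in[0,\pi/2]$ be the angle between $\xi$ and $\xi'$, and put $\nu=\pi/(\pi-\varphi)\in[1+\varphi/\pi,2]$.

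Project $W(t)-\frac t4(1,\dots,1)$ onto a plane containing $\xi$ and $\xi'$, and call the result $Y(t)$. On $A_\xi\cap A_{\xi'}$, both $\langle\xi,Y(t)\rangle$ and $\langle\xi',Y(t)\rangle$ are negative for all $t\ge\eta$. So $Y$ stays in a wedge of angle $\pi-\varphi$.

A driftless motion started in the wedge at radius $r<1$ reaches the unit circle before leaving the wedge with probability at most $\frac4\pi\arctan(r^\nu)\le2r^\nu$. This follows by mapping the sector to a half-disc with the $\nu$-th power. The drift of $Y$ has norm at most $\sqrt q/4$, so its Girsanov density at the exit time from the disc is at most $e^{\sqrt q/2}$. Using the trivial bound $1\le r^\nu$ when $r\ge1$, we obtain
$$\mathbb P(A_\xi\cap A_{\xi'})\le C_q\,\mathbb E\|Y(\eta)\|^\nu\le C_q\,\eta^{1/2+\varphi/(2\pi)}.$$

*Counting directions.* Let $N=\lceil L(\eta)\rceil$ and $\Xi=\Sigma\cap N^{-1}\mathbb Z^q$, so that $|\Xi|\ge c_qN^{q-1}$. Let $Z$ count the $\xi\in\Xi$ for which $A_\xi^+\cap A_\xi^-$ occurs. Then $\mathbb EZ\ge c_q\eta|\Xi|$. On $\Sigma$ we have $\varphi\ge c_q\|\xi-\xi'\|$, and so
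$$\mathbb EZ^2\le C_q\sum_{\xi,\xi'\in\Xi}\eta^{1+\varphi/\pi}\le C_q\,\eta|\Xi|\sum_{k\in\mathbb Z^q}e^{-c_q\|k\|}\le C_q\,\eta|\Xi| .$$
Hence $P(\eta)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c_q\eta L(\eta)^{q-1}$. ∎

### B.3 Proof of Proposition 1

Put
$$G=\frac{a_q}{4q}\,xL(xw)^{q-1}.$$
Fix $u_0\in U$ and positive values $\rho_B$ for the block norms $\|O^B(u_0)\|$. Assume that $m=\sum_B\rho_B^2\ge p/2$ and $\max_B\rho_B^2\le wm$. Write $h=x/m$, $d=|u_0-u^*|$ and $z_B=\rho_B/\sqrt q$. Call $(u_0,\rho)$ *regular* if at least one of the following holds:
$$\text{(I)}\quad \Theta e^{-d}\le\frac m{64q},\qquad\qquad\text{(II)}\quad \Theta(1-e^{-d})\le\frac G2 .$$
Let $E$ be the event that no block satisfies (4). Let $E_0$ be the event that no candidate is at distance less than $h$ from $u_0$. By Lemma 1, $E_0\subseteq E$.

*Step 1: a bound that ignores the maximiser.* We show that if $(u_0,\rho)$ is regular, and $|o_j|=z_B$ for every block $B$ and every $j\in B$, then
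$$\mathbb P_\theta(E\mid O(u_0)=o)\le e^{-G/4}. \tag{8}$$
Given $O(u_0)=o$, write
$$O(u_0\pm s)=e^{-s/2}\{o+W^\pm(r)\},\qquad r=e^s-1\ge s .$$
Under $\mathbb P_0$ the $W^\pm$ are independent standard Brownian motions. By (2), under $\mathbb P_\theta$ the one on the side of $u^*$ acquires the drift $\theta e^{-d/2}$ on $[0,e^d-1]$. Since $e^{s/2}\cosh(s/2)=1+r/2$, a block satisfies (4) if, for some $\xi\in\Sigma$,
$$\sum_{j\in B}\xi_j|o_j+W_j^\pm(r)|<z_B(1+r/2)\quad\text{for both signs and all }r\ge h .$$

Suppose that (I) holds. Call $B$ *good* if $z_B\ge1/2$ and $z_B\ge4\|\theta^B\|e^{-d/2}$. Blocks failing the first condition contribute at most $p/4\le m/2$ to $m$. Those failing the second contribute at most $16q\Theta e^{-d}\le m/4$. The numbers $\eta_B=hz_B^2$ therefore sum to at least $x/(4q)$ over the good blocks, and each is at most $xw$.

In a good block, the drift moves each coordinate by at most $z_Br/4$ by time $r$. We can thus apply Lemma 2 to the centred motions, with the sign of coordinate $j$ reversed if $o_j<0$. The blocks are independent and $L$ is non-increasing, so
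$$\mathbb P_\theta(E\mid O(u_0)=o)\le\exp\Big\{-a_q\sum_{B\text{ good}}\eta_BL(\eta_B)^{q-1}\Big\}\le e^{-G}.$$

In particular, this bound always holds for $\theta=0$. The conditional likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ has second moment $\exp\{\Theta(1-e^{-d})\}$. Under (II), the Cauchy–Schwarz inequality now gives (8).

*Step 2: conditioning on the maximiser.* Condition only on $|O^j(u_0)|=z_B$ for all $B$ and $j\in B$. By Lemma 3 and the one-dimensional case of (5), the variables $O^j(u)^2$, for $j\le p$ and $u\in U\setminus\{u_0\}$, are associated. In these variables $E$ is increasing and $\{\hat u=u_0\}$ is decreasing. Using (8) for every pattern of signs, we get, under this conditioning,
$$\mathbb P(E_0,\ \hat u=u_0)\le\mathbb P(E)\,\mathbb P(\hat u=u_0)\le e^{-G/4}\,\mathbb P(\hat u=u_0). \tag{9}$$

*Step 3: averaging over rotations.* Let $f$ be the density of $O(u_0)$, and put
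$$\Phi(o)=f(o)\big\{\mathbb P(E_0,\hat u=u_0\mid O(u_0)=o)-e^{-G/4}\,\mathbb P(\hat u=u_0\mid O(u_0)=o)\big\}.$$
Inequality (9) says that $\sum_o\Phi(o)\le0$, where the sum is over the $2^p$ vectors considered in Step 1.

Applying an orthogonal map within each block leaves $X$, the sets $\mathcal T^B$ and $\Theta$ unchanged. Steps 1 and 2 applied to the rotated data thus give $\sum_o\Phi(Fo)\le0$ for every block-diagonal orthogonal matrix $F$. Under Haar measure on these matrices, each $Fo$ is uniform on the product of the spheres of radii $\rho_B$. So the integral of $\Phi$ over that product is non-positive.

Integrate over the regular $\rho$ and sum over $u_0$. The part of the event in the proposition on which the maximiser and its block norms are regular then has probability at most $e^{-G/4}$.

*Step 4: irregular maximisers.* Suppose that $M\ge p/2$ and that both (I) and (II) fail at $\hat u$. Then
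$$\Theta>\max\Big\{\frac G2,\frac p{128q}\Big\},\qquad \frac G{2\Theta}<|\hat u-u^*|<\log(128q\Theta).$$
In Lemma 4 we then have $b\le129q\Theta$ and $\gamma\ge c_q\Theta$. Since $X(\hat u)\ge X(u^*)$, that lemma bounds the probability of this case by
$$3e^{-c_qG}+C_q(1+\Theta^2)e^{-c_q\Theta}.$$
As $\Theta>G/2$, this is at most $C_qe^{-c_qG}$ after adjusting the constants. ∎

### B.4 Proof of Proposition 2

Condition on $\hat u=u_0$ and $M=m\ge p/2$, and put $h=x/m$. We may assume $y<m$. By the Markov property and (5), the two sides of $u_0$ can be treated separately.

Let $s_1<\dots<s_k$ be the distances from $u_0$ to the points of $U$ on one side. Write $\mathbb Q_a$ for the law of the diffusion (3) started from $a$, and $\mathbb E_a$ for its expectation. Define
$$K=\{X_{s_i}<m\text{ for all }i\},\qquad A=\{X_{s_i}<m-y\text{ for some }s_i\le h\}.$$
The conditional law of this side is $\mathbb Q_m(\cdot\mid K)$, weighted by (5) if $u^*$ lies on it. The weight is increasing and $A$ is decreasing. By Lemma 3, the conditional probability of $A$ is at most $\mathbb Q_m(A\mid K)=\lim_{a\uparrow m}\mathbb Q_a(A\mid K)$. We bound this by introducing a further, decreasing weight.

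For $0\le z<m$, put $\phi(z)=(m-z)e^{-z/4}$ and
$$V(z)=\frac{\mathcal L\phi(z)}{\phi(z)}=\frac{2z-p}{m-z}+\frac{3z}8-\frac p4 .$$
The function $\phi$ is decreasing. Because $2m\ge p$, the function $V$ is increasing, and hence bounded below. Start from $a\in(m-y,m)$ and define
$$N_t=\phi(X_t)\exp\Big\{-\int_0^tV(X_s)\,ds\Big\}$$
until $X$ first hits $m$, and $N_t=0$ from then on. By Itô's formula, $N$ is a continuous martingale, bounded on bounded time intervals.

Take $T\ge\max(h,s_k)$. The variable $N_T$ vanishes outside $K$. It is also a bounded, almost sure limit of decreasing functions of finitely many values of $X$. These are obtained by replacing the integral by a Riemann sum and checking $X<m$ only at the nodes. Lemma 3 therefore shows that $N_T$ and $\mathbf 1_A$ have non-negative covariance under $\mathbb Q_a(\cdot\mid K)$. With $\sigma$ the first time $X$ hits $m-y$, this gives
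$$\mathbb Q_a(A\mid K)\le\frac{\mathbb E_a[N_T;A]}{\mathbb E_aN_T}\le\frac{\mathbb E_a[N_\sigma;\sigma\le h]}{\phi(a)}. \tag{10}$$

For $\lambda>0$, let $\psi(t)=\sinh(\lambda t)/(\lambda t)$. For $t>0$ it satisfies $\psi''+2\psi'/t=\lambda^2\psi$ and $0\le\psi'\le\lambda\psi$. With $\psi$ and its derivatives evaluated at $m-z$,
$$\frac{(\mathcal L-V)\{\phi(z)\psi(m-z)\}}{\phi(z)}=2z\Big(\psi''+\frac{2\psi'}{m-z}\Big)+(2z-p)\psi'\le2m(\lambda^2+\lambda)\psi .$$
So $e^{-2m(\lambda^2+\lambda)t}N_t\,\psi(m-X_t)$ is a non-negative supermartingale. Stop it at $\sigma\wedge h$, substitute in (10), and let $a\uparrow m$. Since $\psi(y)\ge e^{\lambda y/2}/2$ and $y\ge8x$,
$$\mathbb Q_m(A\mid K)\le\frac{e^{2x(\lambda^2+\lambda)}}{\psi(y)}\le2e^{2x\lambda^2-\lambda y/4}.$$
Take $\lambda=y/(16x)$ and add the two sides. ∎

### B.5 Proof of Theorem 1

If $j\in B$, then $\mathcal T^{\{j\}}\subseteq\mathcal T^B$, because a linear function of $(\tau,S^j_\tau)$ that exposes a vertex is also a linear function of $(\tau,S^B_\tau)$. So it suffices to treat $q=1$.

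If $\Delta>y$ and $D<x/M$, the nearest candidate is a point within $x/M$ of $\hat u$ at which $X<M-y$. Propositions 1 and 2, with $w=1$ and $x=y/8$, give
$$\mathbb P(\Delta>y,\ M\ge p/2)\le Ce^{-cy}+4e^{-y/16}.$$
Since $\Delta\le M$, the event $\{\Delta>y,\,M<p/2\}$ is empty unless $p>2y$. By (7), its probability is at most $e^{-y/8}$. This proves the first bound.

For the second, the inequality $\log(1+1/k)\ge1/(2k)$ for $k\geq 1$ shows that every other point of $U$ is at distance at least $1/(2v_{\hat\tau})$ from $\hat u$. As $M=v_{\hat\tau}\|\hat\delta\|^2$, the event in question implies $D\ge y/(2M)$. Proposition 1 covers the case $M\ge p/2$. Since $v_{\hat\tau}\ge1/2$, the case $M<p/2$ requires $p>y$, and (7) applies. ∎

### B.6 Proof of Theorem 2

By Theorem 1 we may assume $p\ge2$. Put
$$w=\min\{1,2\kappa^{-1/4}\},\qquad \ell=\{\log(e/w)\}^{(q-1)/2},\qquad A=\{M\ge p/2,\ \hat w\le w\}.$$
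It suffices to show that $\mathbb E\Delta\le C_q/\ell$.

For $0<y\le\ell^2$, take $x=y/(8\ell^2)$. Then $L(xw)\ge\log(e/w)$ and $y/\ell\ge8x$. Propositions 1 and 2 give
$$\mathbb P(A,\ \Delta>y/\ell)\le C_qe^{-c_qy}+4e^{-y/16}.$$
Integrating this bound, and using Theorem 1 for losses above $\ell$, gives $\mathbb E[\Delta;A]\le C_q/\ell$.

It remains to treat $A^c$. Orthogonal maps fixing $\delta$ preserve the law of $O$ and the value of $\hat u$. The component of $O(\hat u)$ in $\delta^\perp$ therefore has a direction $Z$ that is uniform on the unit sphere of $\delta^\perp$. By the Cauchy–Schwarz inequality,
$$\hat w\le\kappa^{-1}+\max_B\|Z^B\|^2 .$$
As $\dim\delta^\perp\ge p/2$, each coordinate of $Z$ has fourth moment at most $12/p^2$. Thus $\sum_B\mathbb E\|Z^B\|^4\le12q/p$, and the maximum exceeds $p^{-1/4}$ with probability at most $12qp^{-1/2}$. Since $1\le\kappa\le p$, this and (7) give $\mathbb P(A^c)\le C_qp^{-1/2}$.

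Theorem 1 bounds $\mathbb E\Delta^2$ by an absolute constant. Hence $\mathbb E[\Delta;A^c]\le C_qp^{-1/4}\le C_q/\ell$. ∎

### B.7 Proof of Theorem 3

We choose a change that is strong overall but negligible in each block. Set
$$\theta^j=p^{-1/20},\qquad \Theta=p^{9/10},\qquad \omega=Kp^{-4/5},\qquad y=a(\log p)^{-(q-1)/2}.$$
Here $K\ge1$ is fixed with $3e^{-K/256}\le\epsilon$, and $a$ is chosen below. Limits are taken as $p\to\infty$. We prove that $\mathbb P(\Delta\le y)\le3\epsilon+o(1)$, which suffices as $\epsilon$ is arbitrary.

*Step 1: choice of $\tau^*$.* Consider the points $u_\tau$ with $p^2\le n-\tau\le n/2$. They have gaps of at most $2p^{-2}$ and, for large $p$, span an interval of length at least $\frac12\log p$. This interval contains at least $\log p/(10\omega)$ disjoint intervals of radius $2\omega$ centred at points of $U$. By (1), we can take $u^*$ to be one of these centres in such a way that
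$$\sum_{u\in I}\mathbb P_0(u\in\mathcal T^B)\le C_q\,\omega\log^{q-1}p,\qquad I=\{u\in U:|u-u^*|\le\omega\}.$$
Set $\delta=\theta/\sqrt{v_{\tau^*}}$, so that $\kappa=p/q$.

For $A\subseteq I$, put $\Pi(A)=\sum_{u\in A}\mathbb P_\theta(u\in\mathcal T^B)$. This deterministic measure is the same for all blocks. Under $\mathbb P_\theta$, the likelihood ratio (2) of a single block exceeds $2$ with probability at most $\exp(-c_qp^{1/10})$ for large $p$. Hence
$$\Pi(I)\le2\sum_{u\in I}\mathbb P_0(u\in\mathcal T^B)+n\exp(-c_qp^{1/10})\le C_q\,\omega\log^{q-1}p. \tag{11}$$

*Step 2: three likely events.* Let $J=\{u\in U:|u-u^*|\le2\omega\}$. For a function $f$ on $J$, define
$$\mathcal N_t(f)=\{u\in I:f(u)\ge\max\nolimits_Jf-t\}.$$
Consider the following events.

- $E_1$: $X(u)<X(u^*)-1$ for all $u\in U\setminus I$.
- $E_2$: for every block, the oscillation of $\|O^B\|^2$ over $J$ is at most $y$.
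- $E_3$: $\Pi(\mathcal N_{3y}(X))\le\epsilon/p$.

Apply Lemma 4 with $s=\omega$ and $T=2\log n$. Since $\gamma\ge p^{4/5}/256$, it gives $\mathbb P(E_1^c)\le\epsilon+o(1)$.

By Gaussian maximal inequalities and a union bound, with probability $1-o(1)$ every $O^j$ is bounded in absolute value by $\log p$ on $J$ and oscillates there by at most $\sqrt\omega\log p$. As $2q\sqrt\omega\log^2p=o(y)$, we have $\mathbb P(E_2^c)=o(1)$.

For $E_3$, note that $X$ follows (3) on each side of $u^*$, with $X(u^*)=p+\Theta+\mathcal O_P(\sqrt p)$. The same estimate for $X$ holds uniformly over $|u-u^*|\le2\omega$. Substituting it in the coefficients of (3) gives, uniformly for $|s|\le2\omega$,
$$X(u^*+s)=X(u^*)+Y(s)+\mathcal O_P(\omega\sqrt p+\sqrt\omega),\qquad Y(s)=2\sqrt{p+\Theta}\,\beta(s)-\Theta|s|,$$
where $\beta$ is a two-sided standard Brownian motion. The error is $o_P(y)$. So is the largest oscillation of $Y$ over an interval of length $2p^{-2}$ in this range. With probability $1-o(1)$, therefore,
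$$\mathcal N_{3y}(X)\subseteq\mathcal N':=\Big\{u\in I:Y(u-u^*)\ge\max_{|s|\le2\omega}Y(s)-4y\Big\}.$$

Suppose first that $Y$ had no drift. Apply the reflection principle on the two intervals of length $\omega$ adjacent to a point $u\in I$. This gives $\mathbb P(u\in\mathcal N')\le4y^2/(p\omega)$. By (11) and Markov's inequality, $\Pi(\mathcal N')$ would exceed $\epsilon/p$ with probability at most $C_qa^2/\epsilon$.

The likelihood ratio that restores the drift has second moment $\exp\{\omega\Theta^2/(p+\Theta)\}\le e^K$. By the Cauchy–Schwarz inequality,
$$\mathbb P(E_3^c)\le(C_qe^Ka^2/\epsilon)^{1/2}+o(1).$$
Choose $a$ so that the first term is at most $\epsilon$.

*Step 3: leaving out one block.* Let $\mathcal N^B=\mathcal N_{2y}(X-\|O^B\|^2)$. This set is independent of $\mathcal T^B$, and on $E_2$ we have
$$\mathcal N_y(X)\subseteq\mathcal N^B\subseteq\mathcal N_{3y}(X).$$
We may assume $y\le1$. On $E_1\cap\{\Delta\le y\}$, some $\mathcal T^B$ meets $\mathcal N_y(X)$. Conditioning on $\mathcal N^B$ in each term below,
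$$\mathbb P(\Delta\le y,\,E_1,E_2,E_3)\le\sum_B\mathbb P\big(\mathcal T^B\cap\mathcal N^B\ne\emptyset,\ \Pi(\mathcal N^B)\le\epsilon/p\big)\le\frac pq\cdot\frac\epsilon p\le\epsilon .$$
Together with Step 2, this proves the theorem. ∎

### B.8 Proof of Corollary 1

Let $A$ be the set of $s$ coordinates defining $\delta^{[s]}$. It is deterministic, so Theorem 1 with $q=1$ applies to the streams in $A$ alone. Their univariate candidates all belong to $\mathcal C$. With probability at least $1-\alpha/2$, therefore,
$$\max_{\tau\in\mathcal C}\|O^A_\tau\|^2\ge\|O^A_{\tau^*}\|^2-C\log(2/\alpha).$$
The variable $\|O^A_{\tau^*}\|^2$ has the law $\chi^2_s(\Theta_s)$. By (6) and the hypothesis, the right-hand side is at least $H$ with probability at least $1-\alpha/2$. The left-hand side is a lower bound for the statistic defining $\tilde T^s$ at time $n$. ∎
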